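# On the Exact Overcompleteness Allowing Universal Sparse Representation at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** How redundant must a dictionary be for every vector in $\mathbb R^d$ to have a $k$-term approximation with relative error $\varepsilon$? With $s=k/d$, the worst-case bounds of Mulayoff and Michaeli differ by a factor of order $s^{-2}\log(1/s)$, and by a power of $1/\varepsilon$ when $k$ does not divide $d$. We determine the minimal overcompleteness up to a factor $1+o(1)$ as $\varepsilon\to0$. The result holds uniformly for $s_0d\le k\le d-1$, for any fixed $s_0>0$, provided that $d\gg\log\log(1/\varepsilon)$. For fixed $s$ the answer is $e^{-1}s^{3/2}(1-s)^{(1/s-1)/2}\varepsilon^{-(1/s-1)}$. For $d-k=o(d)$ it gives an exact law at bounded redundancy: with $2d$ atoms, for example, the smallest worst-case error is $4^{-(1+o(1))d/(d-k)}$. In the average case we determine the second-order term of the overcompleteness up to logarithmic factors. It has order $\varepsilon^{-\max\{1/s-2,\,0\}}$, and so changes behavior at $s=1/2$.

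## I. Introduction

Redundant dictionaries are used in signal processing because they allow a signal to be approximated with few atoms [2]. Past a certain amount of redundancy, every signal has such an approximation. Mulayoff and Michaeli [1] asked where this happens: how many atoms $n$ are needed for all signals in $\mathbb R^d$, or for most of them, to be approximated by $k$ atoms with relative error $\varepsilon$?

Their lower bound on $n/d$ is a volume count, of order $s^{3/2}\varepsilon^{-(1/s-1)}$, where $s=k/d$. Their upper bounds split the signal into $k$ blocks and spend one atom on each. When $1/s$ is an integer (at least 3 in the worst case), this loses a factor of order $s^{-2}\log(1/s)$ in the worst case and $s^{-1}$ in the average case. Otherwise $1/s$ must be rounded up, and even the power of $\varepsilon$ is missed.

Several other works address related questions. Lower bounds of the same type for the mean squared error appear in [3], [4]. Jeong and Kim [5] matched them for bounded $k$ and exponentially large dictionaries. At linear sparsity, Nakanishi-Ohno et al. [6] studied Gaussian signals and Gaussian dictionaries by the non-rigorous replica method. Sparse regression codes attain the Gaussian rate-distortion function [7], [8], with prescribed coefficients and $k=o(d)$. None of these works gives the worst-case dictionary size at linear sparsity.

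We show that at high precision the volume bound is asymptotically attained by a dictionary that serves *every* signal. This holds from $k=s_0d$ all the way to $k=d-1$, including the range where the required redundancy stays bounded. For the average case, we give upper and lower bounds on the second-order term that match up to logarithmic factors.

The proofs build on several known ideas. Block-diagonal dictionaries come from [1], although we use many atoms per block. Inside a block we combine a truncated second moment with Suen's inequality [9], as was done for sparse regression codes in [7], [8]. What is new in that step is an overlap estimate for subspaces, which is accurate enough to give the correct second-order exponent. For $k$ close to $d$ we shrink the uncovered set by random translations, a classical device for covering codes [10]. We implement it without increasing $d-k$.

Section II states the results and Section III derives them. Three lemmas are proved in the appendices.

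## II. Main Results

We use the setting of [1]. Logarithms are natural and $1\le k<d$.

**Definition 1 (Representation error).** For $x\ne0$ and a dictionary $\Phi\in\mathbb R^{d\times n}$, let
$$\operatorname{err}(x,\Phi)=\min_{\|\alpha\|_0\le k}\frac{\|x-\Phi\alpha\|}{\|x\|}.$$
The dictionary is *universal $k$-sparse with precision $\varepsilon$* if $\operatorname{err}(x,\Phi)\le\varepsilon$ for all $x\neq0$.

**Definition 2 (Minimal overcompleteness).** The worst-case overcompleteness $o^\dagger=o^\dagger(d,k,\varepsilon)$ is the least $n/d$ for which such a dictionary exists. The average-case overcompleteness $o^*=o^*(s,\varepsilon)$ is the infimum of all $\rho$ such that, with $k=\lfloor sd\rfloor$, $n=\lfloor\rho d\rfloor$ and $x$ uniform on the unit sphere,
$$\lim_{d\to\infty}\ \sup_\Phi\ \mathbb P(\operatorname{err}(x,\Phi)\le\varepsilon)=1.$$

The uniform distribution is the least favorable one [1, Lemma 4]. We assume $\varepsilon^2<1-s$, since otherwise an orthonormal basis is universal. Write
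$$r=d-k,\qquad \gamma=\frac1s-1,\qquad L=\log\frac1\varepsilon,\qquad
\theta=\gamma L+\frac\gamma2\log(1-s)+\frac12\log\frac{s}{1-\varepsilon^2}.\tag{1}$$
The closed-form lower bound of [1, Theorems 1 and 3] on $o^\dagger$ and $o^*$ is
$$o_0=se^{\theta-1}=\frac1e\sqrt{\frac{(1-s)^{1/s-1}}{1-\varepsilon^2}}\;s^{3/2}\Big(\frac1\varepsilon\Big)^{1/s-1}.$$

We also need a slightly finer form of this bound, implicit in [1, Theorem 3]. Let
$$g(M)=M\log M-(M-1)\log(M-1),\qquad M\ge1,$$
and let $G:[0,\infty)\to[1,\infty)$ be its inverse. The $\varepsilon$-neighborhood of a $k$-dimensional subspace covers at most a fraction $e^{-k\theta}$ of the sphere [1, Sec. III-A], and $\binom nk\le e^{kg(n/k)}$. Hence
$$o^\dagger,\ o^*\ \ge\ \bar o:=s\,G(\theta).\tag{2}$$
By (4) below, $o_0+s/2\le\bar o\le o_0+s$.

Fix $s_0\in(0,1)$ from now on. The letters $c,C$ denote positive constants that depend only on $s_0$ and may change from line to line. Our error terms involve the exponents
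$$\kappa=\min\Big\{1,\frac{1-s}{s}\Big\},\qquad \kappa^\dagger=\min\Big\{1-s,\frac{1-s}{2s}\Big\}.$$

### A. Worst-case analysis

The first theorem holds in every dimension and needs no divisibility assumption.

**Theorem 1 (Worst-case upper bound).** If $\varepsilon\le c$ and $s_0\le s\le1-L^{-2/3}$, then
$$o^\dagger\le o_0\,(Ck^2L)^{1/k}\,\big(1+CL^2\varepsilon^{\kappa^\dagger}\big).$$

For fixed $s$ and large $d$, the gap in [1] is thus replaced by a factor that tends to 1 polynomially fast in $\varepsilon$. A different construction handles the remaining values of $s$, and together they give our main result.

**Theorem 2 (Worst-case threshold).** Let $d,k,\varepsilon$ vary so that $\varepsilon\to0$, $s_0d\le k\le d-1$, $\varepsilon^2<1-s$ and $\log\log(1/\varepsilon)=o(d)$. Then
$$o^\dagger=(1+o(1))\,\bar o .$$
In particular, for fixed $s$,
$$o^\dagger=(1+o(1))\,a(s)\,\varepsilon^{-(1/s-1)},\qquad a(s)=e^{-1}s^{3/2}(1-s)^{(1/s-1)/2}.$$

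For example, at $k=d/2$ the minimal overcompleteness is asymptotic to $1/(4e\varepsilon)$. When $s\to1$, the theorem also determines what can be achieved with bounded redundancy.

**Corollary 1 (Bounded redundancy).** Fix $\rho>1$, and let $d\to\infty$ with $1\le d-k=o(d)$. Among dictionaries with $\lfloor\rho d\rfloor$ atoms,
$$\inf_\Phi\ \sup_{x\ne0}\ \operatorname{err}(x,\Phi)=\exp\Big\{-\big(g(\rho)+o(1)\big)\frac d{d-k}\Big\}.$$

To see this, apply Theorem 2 with $\varepsilon=e^{-yd/r}$ for a fixed $y>0$. Then $\theta\to y$ and $o^\dagger\to G(y)$. This limit is below $\rho$ if $y<g(\rho)$ and above $\rho$ if $y>g(\rho)$.

### B. Average-case analysis

In the average case we can identify the next term.

**Theorem 3 (Average-case lower bound).** Suppose that $o_0\ge s$, and let
$$\sigma=\varepsilon\sqrt{\frac{s}{(1-s)(1-\varepsilon^2)}}\in(0,1).$$
Then
$$o^*\ge\frac{o_0}{1-\sigma}+\frac s2 .$$
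The same bound holds for $o^\dagger$ in every dimension.

**Theorem 4 (Average-case upper bound).** If $\varepsilon\le c$ and $s_0\le s\le1-L^{-2/3}$, then
$$o^*\le o_0\big(1+CL^3\varepsilon^{\kappa}\big).$$

Since $\sigma\ge c\varepsilon$ and $s/o_0\ge c\varepsilon^\gamma$, the two bounds have the same exponent.

**Corollary 2 (Second-order term).** For every fixed $s\in(0,1)$ and all sufficiently small $\varepsilon$,
$$c\,\varepsilon^\kappa\le \frac{o^*}{o_0}-1\le C\,\varepsilon^\kappa\log^3(1/\varepsilon),$$
with constants depending on $s$. Consequently,
$$o^*=a(s)\,\varepsilon^{-(1/s-1)}+\varepsilon^{-\max\{1/s-2,\,0\}+o(1)}.\tag{3}$$

Thus for $s\ge1/2$ the formula $o_0$ is correct up to an *additive* polylogarithmic term. For $s<1/2$ its additive error grows as a power of $1/\varepsilon$, whatever dictionary is used.

## III. Derivations

We begin with two properties of $G$:
$$e^{y-1}+\tfrac12\le G(y)\le e^{y-1}+1,\qquad G(y+h)\le e^hG(y)\quad(y,h\ge0).\tag{4}$$
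For the first, expand
$$g(M)=1+\log M-\sum_{j\ge1}\frac{M^{-j}}{j(j+1)}.$$
Since $1\le j+1\le2^j$, this gives $1+\log(M-1)\le g(M)\le1+\log(M-\frac12)$. The second property follows from $g'(M)\ge1/M$. We also note that $\theta=\gamma L+O(1)$ when $s\ge s_0/2$ and $\varepsilon\le1/2$.

A *random dictionary* has independent atoms, each uniform on the unit sphere. Fix a unit vector $x$. For an index set $U$, let $R_U$ be the squared distance from $x$ to the span of the atoms in $U$. For $T\subseteq S$ with $|S|=k$, put
$$j=|T|,\qquad \ell=k-j,\qquad p=\mathbb P(R_S\le\varepsilon^2),\qquad q_T=\mathbb P(R_S\le\varepsilon^2\mid\text{the atoms in }T).$$
We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation conditioned on $R_S\le\varepsilon^2$. The next lemma is proved in Appendix A.

**Lemma 1 (Overlapping subspaces).** Suppose that $s\ge s_0/2$, $\varepsilon\le1/2$ and $k\varepsilon^2\le1$. For a random dictionary:

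(a) $p\ge s\varepsilon^r/2$ and $p\ge ck^{-1/2}e^{-k\theta}$.

(b) $\mathbb P^*(R_S<e^{-8/r}\varepsilon^2)\le2e^{-4}$.

(c) If $0<j<k$, then $R_T=R_S+(1-R_S)B_T$, where $B_T\sim\mathrm{Beta}(\ell/2,j/2)$ is independent of $R_S$.

(d) If $0<j<k$, then $q_T\le d^{\ell}(\varepsilon^2/R_T)^{r/2}$ and $q_T\le(2/s)\,p\,B_T^{-r/2}$.

Our main estimate says that a random dictionary nearly attains the volume bound, as long as $k$ is at most a certain power of $1/\varepsilon$. Put $\beta=\min\{1,1/\gamma\}$, so that
$$\kappa=\beta\gamma=(1+\beta)\kappa^\dagger.$$

**Lemma 2 (Coverage by a random block).** There are $c_0,C_0>0$, depending only on $s_0$, with the following property. Suppose that $s\ge s_0/2$, $\varepsilon\le c_0$, $\lambda\ge1$, and
$$(k+L^{20})\,L\,\lambda^\beta\varepsilon^\kappa\le c_0.\tag{5}$$
Then a random dictionary with
$$n=\big\lceil k+ke^{\theta-1}(C_0k\lambda)^{1/k}\big\rceil\tag{6}$$
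atoms satisfies $\mathbb P(\operatorname{err}(x,\Phi)>\varepsilon)\le e^{-\lambda/16}$ for each fixed $x\ne0$.

The proof is in Appendix B. To reach larger $k$, we use blocks. Let $\varepsilon$ be small and $s_0\le s\le1-L^{-2/3}$. Suppose that an integer $K$ and a number $\lambda$ satisfy
$$L^{20}\le K\le1/\varepsilon,\qquad 1\le\lambda\le\varepsilon^{-2},\qquad KL\lambda^\beta\varepsilon^\kappa\le c_0/6.\tag{7}$$
If $k\ge K$, write $k=\sum k_i$ with $K\le k_i<2K$. By rounding partial sums, write $r=\sum r_i$ with integers $r_i$ such that $|r_i-\gamma k_i|<1$. Block $i$ has sparsity $k_i$ and dimension $d_i=k_i+r_i\le3K/s_0$.

The ratio $\gamma_i=r_i/k_i$ is within $1/K$ of $\gamma$, so $r_i\ge1$ and $k_i/d_i\ge s_0/2$. Both $\beta$ and $\kappa$ are 1-Lipschitz functions of $\gamma$, and therefore
$$\lambda^{\beta_i}\varepsilon^{\kappa_i}\le(\lambda/\varepsilon)^{1/K}\lambda^\beta\varepsilon^\kappa\le2\lambda^\beta\varepsilon^\kappa .$$
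So (5) holds in every block. Let $n_i$ be given by (6) for block $i$.

Since $\partial\theta/\partial\gamma=L+\frac12\log\frac\gamma{1+\gamma}=O(L)$ in our range, we have $\theta_i=\theta+O(L/K)$. Also $(C_0k_i\lambda)^{1/k_i}=e^{O(L/K)}$ and $e^{1-\theta}\le C\varepsilon^\gamma\le C/K$. Summing (6) over the blocks gives
$$\frac1d\sum_in_i\le o_0\,(1+CL/K).\tag{8}$$

In Theorems 1 and 4 it is enough to reach precision $\varepsilon+\varepsilon^2$. Indeed, we may then replace $\varepsilon$ by $\varepsilon-\varepsilon^2$. This changes the bounds by a factor $1+O(\varepsilon)$, which their error terms absorb.

### A. Worst-case upper bound

We prove Theorem 1. Take
$$K=\lfloor c_1\varepsilon^{-\kappa^\dagger}/L\rfloor,\qquad\lambda=144KL/s_0,$$
where $c_1>0$ is a small constant. Then $KL\lambda^\beta\varepsilon^\kappa\le C(KL)^{1+\beta}\varepsilon^\kappa\le Cc_1$. Moreover, $\kappa^\dagger\ge L^{-2/3}/2$, so $K\ge L^{20}$ for small $\varepsilon$. Thus (7) holds.

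Suppose that $k\ge K$. The unit sphere of block $i$ has an $\varepsilon^2$-net of size at most
$$(3/\varepsilon^2)^{d_i}<e^{3d_iL}\le e^{\lambda/16}.$$
By Lemma 2 and the union bound, some dictionary with $n_i$ atoms represents every net point with precision $\varepsilon$. Distance to a set is 1-Lipschitz, so this dictionary is universal $k_i$-sparse with precision $\varepsilon+\varepsilon^2$. Squared errors add over blocks. The resulting block-diagonal dictionary is therefore universal $k$-sparse with the same precision, and (8) gives the required size.

If $k<K$, apply Lemma 2 and the net argument to $\mathbb R^d$ itself, with the smaller value $\lambda=48dL$. This gives $n/d\le2s+o_0(Ck^2L)^{1/k}$. Since $2s\le Co_0/K$, the theorem follows in this case too. ∎

For fixed $s$ and $\varepsilon$ the blocks have bounded size. Exhaustive search within each block then finds the representation in $O(d)$ arithmetic operations.

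### B. Worst-case threshold

Lemma 2 requires $n\gg k^2$, so it cannot reach bounded redundancy. For that range we first cover a small part of the sphere and then extend the covering. The following lemma, proved in Appendix C, does this while keeping $d-k$ unchanged.

**Lemma 3 (From some signals to all signals).** Let $d$ be sufficiently large and $1\le L\le d^2/2$. Suppose that $\Phi\in\mathbb R^{d\times n}$ represents at least a fraction $1/d$ of the unit sphere with $k$ atoms and precision $\varepsilon$. Then $\mathbb R^{d+9}$ has a universal $(k+9)$-sparse dictionary with at most $n+17\sqrt d+\sqrt L$ atoms and precision $3d^{17}e^{\sqrt L}\varepsilon$.

**Lemma 4 (Covering by hyperplanes).** Let $k\to\infty$ and $L=o(k^2)$. Then $\mathbb R^{k+1}$ has a universal $k$-sparse dictionary with precision $\varepsilon$ and at most $(1+o(1))\,kG(L/k)$ atoms.

*Proof.* Fix $\delta\in(0,1)$ and put
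$$k'=k-9,\qquad L'=L+\delta k,\qquad\varepsilon'=e^{-L'},\qquad n=\lceil k'G(L'/k'+\delta)\rceil .$$
Take a random dictionary with $n$ atoms in $\mathbb R^{k'+1}$. We apply Lemma 1 with parameters $k'$, $\varepsilon'$ and $r=1$. Let $Z$ count the $k'$-sets $S$ with $R_S\le\varepsilon'^2$.

By (4), $\log n=o(k)$. The standard bound $\binom n{k'}\ge e^{k'g(n/k')}/(n+1)$ and Lemma 1(a) give, for large $k$,
$$\mu:=\mathbb EZ\ge\frac{e^{\delta k'}}{4(n+1)}\ge1+k'n.$$
Grouping pairs of supports by their intersection, we obtain, for any fixed $S$,
$$\mathbb EZ^2=\mu\sum_{T\subseteq S}\binom{n-k'}{\ell}\,\mathbb E^*q_T .$$
The terms with $\ell\le1$ contribute at most $1+k'n\le\mu$ to the sum. We have $q_\emptyset=p$, and for $2\le\ell<k'$ Lemma 1(c,d) gives
$$\mathbb E^*q_T\le4p\,\mathbb EB_T^{-1/2}=4p\,\frac{\Gamma(\frac{\ell-1}2)\,\Gamma(\frac{k'}2)}{\Gamma(\frac\ell2)\,\Gamma(\frac{k'-1}2)}\le C\sqrt k\,p .$$
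Since $\sum_T\binom{n-k'}{\ell}=\binom n{k'}$, it follows that $\mathbb EZ^2\le C\sqrt k\,\mu^2$. By Cauchy–Schwarz, $\mathbb P(Z>0)\ge c/\sqrt k$.

Averaging over $x$, we find a dictionary that represents at least a fraction $1/(k'+1)$ of the sphere with precision $\varepsilon'$. Lemma 3 turns it into a universal $k$-sparse dictionary in $\mathbb R^{k+1}$, with $n+o(k)$ atoms and precision $\varepsilon'e^{o(k)}\le\varepsilon$.

Finally, $L'/k'+\delta=L/k+2\delta+o(1)$. By (4) and $G\ge1$, the number of atoms is at most $(e^{2\delta}+o(1))\,kG(L/k)$. Since $\delta$ is arbitrary, the lemma follows. ∎

We now prove Theorem 2. The lower bound is (2). For the upper bound, by passing to subsequences, it suffices to treat two cases.

If $s\le1-L^{-2/3}$, then $(Ck^2L)^{1/k}\to1$ and $L^2\varepsilon^{\kappa^\dagger}\le L^2e^{-L^{1/3}/2}\to0$. Theorem 1 gives $o^\dagger\le(1+o(1))o_0\le(1+o(1))\bar o$.

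If $s>1-L^{-2/3}$, then $\gamma\to0$ and $\gamma^2L\to0$, and (1) gives $\theta=\gamma L+o(1)$. Write $k=k_1+\dots+k_r$ with $|k_i-1/\gamma|<1$, and split $\mathbb R^d$ into $r$ blocks of dimensions $k_i+1$. Uniformly in $i$,
$$k_i\to\infty,\qquad L=o(k_i^2),\qquad L/k_i=\gamma L+O(\gamma^2L)=\theta+o(1).$$
Apply Lemma 4 in each block. By (4), the resulting block-diagonal universal dictionary has at most $(1+o(1))kG(\theta)=(1+o(1))\,d\,\bar o$ atoms. ∎

### C. Average-case lower bound

We prove Theorem 3. The gain over the volume bound comes from the fact that a signal covered by one set of atoms is also covered by all its supersets.

Let $\Phi$ be any dictionary with $M=n/k\ge1/(1-\sigma)$, and let $x$ be uniform on the unit sphere. Evaluating a Gaussian integral in polar coordinates shows that
$$\mathbb E(x^{\mathsf T}Ax)^{-d/2}=(\det A)^{-1/2}$$
for every positive definite $A$. Take $A=\sigma^2P+(I-P)$, where $P$ is the orthogonal projection onto the span of the atoms in $U$. This gives
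$$\mathbb E_x\big(\sigma^2+(1-\sigma^2)R_U\big)^{-d/2}\le\sigma^{-|U|}.\tag{9}$$

Now let $U$ contain each index independently with probability
$$\vartheta=\frac{\sigma}{(1-\sigma)(M-1)}\le1 .$$
If $\operatorname{err}(x,\Phi)\le\varepsilon$, then $R_U\le\varepsilon^2$ with probability at least $\vartheta^k$. Our choice of $\sigma$ satisfies
$$\sigma^2+(1-\sigma^2)\varepsilon^2=\frac{\varepsilon^2}{1-s},\qquad \Big(\frac{\varepsilon^2}{1-s}\Big)^{d/2}\sigma^{-k}=e^{-k\theta}.$$
Averaging (9) over $U$ therefore yields
$$\mathbb P(\operatorname{err}(x,\Phi)\le\varepsilon)\le\Big(\frac{\varepsilon^2}{1-s}\Big)^{d/2}\vartheta^{-k}\Big(1-\vartheta+\frac\vartheta\sigma\Big)^n
=e^{k[g(M)-\theta+\log(1-\sigma)]}.\tag{10}$$

Put $M_1=G(\theta-\log(1-\sigma))$. The assumption $o_0\ge s$ means that $\theta\ge1$, so (4) gives
$$M_1\ge\frac{e^{\theta-1}}{1-\sigma}+\frac12>\frac1{1-\sigma}.$$
For any $M$ strictly between $1/(1-\sigma)$ and $M_1$, the bound (10) tends to zero as $d\to\infty$ with $k/d\to s$ and $n/k\to M$. Smaller dictionaries do no better. Hence $o^*\ge sM_1\ge o_0/(1-\sigma)+s/2$.

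Suppose finally that a universal dictionary had $n/k<M_1$. Direct sums of many copies of it, padded with extra atoms if necessary, would contradict (10). The bound therefore holds for $o^\dagger$ as well. ∎

### D. Average-case upper bound

We prove Theorem 4. Apply the block construction at the ratio $\lfloor sd\rfloor/d$, which tends to $s$, replacing $s_0$ by $s_0/2$ if necessary. Take
$$\lambda=48L,\qquad K=\lfloor c_1\varepsilon^{-\kappa}/L^2\rfloor .$$
Since $\beta\le1$, (7) holds for small $c_1$ and $\varepsilon$. By (8), the overcompleteness is at most $o_0(1+CL^3\varepsilon^\kappa)$ in the limit $d\to\infty$.

In each block, Lemma 2 bounds the failure probability by $\varepsilon^3$. The relative error never exceeds 1. So, by averaging, we can fix a dictionary $\Phi_i$ for each block with $\mathbb E\operatorname{err}(u,\Phi_i)^2\le\varepsilon^2+\varepsilon^3$ for a uniform unit vector $u$.

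Let $x$ be standard Gaussian, with blocks $x_i$. The squared errors $\|x_i\|^2\operatorname{err}(x_i,\Phi_i)^2$ are independent. Their means are at most $d_i(\varepsilon^2+\varepsilon^3)$, and their variances are bounded independently of $d$. Apply Chebyshev's inequality to their sum and to $\|x\|^2$. With probability tending to 1,
$$\operatorname{err}(x,\Phi)^2\le\varepsilon^2+2\varepsilon^3\le(\varepsilon+\varepsilon^2)^2 .$$
This is the precision we needed. ∎

## IV. Conclusion

At high precision, the minimal overcompleteness for representing every signal is asymptotic to the volume bound, from linear sparsity up to $k=d-1$. In the average case, the relative correction to $o_0$ has exponent exactly $\min\{1,1/s-1\}$.

The upper bounds are asymptotic in $\varepsilon$, and we have not optimized their constants. The exact overcompleteness at fixed $s$ and $\varepsilon$ remains unknown, as does the logarithmic factor in Corollary 2. For the worst case in large dimension, Theorems 1 and 3 place the relative correction between $c\varepsilon^\kappa$ and $CL^2\varepsilon^{\kappa^\dagger}$, but do not determine its exponent.

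## Appendix A: Proof of Lemma 1

The squared distance from a unit vector in $\mathbb R^{a+b}$ to a uniformly random $b$-dimensional subspace has distribution $\mathrm{Beta}(a/2,b/2)$ [1, Lemma 1]. We use this three times.

First, $R_S\sim\mathrm{Beta}(r/2,k/2)$. Second, given the span of $S$, the span of $T$ is a uniform $j$-dimensional subspace of it. Together with Pythagoras' theorem, this proves (c). Third, condition on the atoms in $T$ and project onto their orthogonal complement. This shows that $R_S/R_T$ has conditional distribution $\mathrm{Beta}(r/2,\ell/2)$.

Define
$$A_\ell=\frac{\Gamma(\frac{r+\ell}2+1)}{\Gamma(\frac r2+1)\,\Gamma(\frac\ell2+1)}.$$
This is increasing in $\ell$, and $1\le A_\ell\le A_{2\ell}=\prod_{i=1}^\ell(1+\frac r{2i})\le d^\ell$.

The density of $R_S$ is $sA_k\frac r2u^{r/2-1}(1-u)^{k/2-1}$. On $[0,\varepsilon^2]$ the last factor is at least $1/2$, and its maximum is at most twice its minimum. This proves (b), and also
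$$p\ge sA_k\varepsilon^r/2.\tag{11}$$
Stirling's formula gives $A_k\ge ck^{-1/2}(1-s)^{-r/2}s^{-k/2}$. Together with (11) and $A_k\ge1$, this proves (a).

A $\mathrm{Beta}(r/2,\ell/2)$ variable stochastically dominates a $\mathrm{Beta}(r/2,\ell/2+1)$ variable, whose density is at most $A_\ell\frac r2u^{r/2-1}$. Hence
$$q_T\le A_\ell(\varepsilon^2/R_T)^{r/2},$$
a bound that is trivial when $R_T<\varepsilon^2$. The first inequality in (d) follows. For the second, use $A_\ell\le A_k$, $R_T\ge B_T$ and (11). ∎

## Appendix B: Proof of Lemma 2

We use two published inequalities.

*Suen's inequality* [9, Theorem 3]. Consider finitely many events, each determined by a subset of a family of independent random variables. Call two distinct events adjacent if their subsets meet. Let $\mu'$ be the sum of their probabilities. Let $\Delta$ be the sum of the probabilities of intersection over ordered adjacent pairs. Let $\delta$ be the largest total probability of the neighbors of a single event. Then
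$$\mathbb P(\text{no event occurs})\le\exp\Big(-\min\Big\{\frac{\mu'^2}{8\Delta},\ \frac{\mu'}{6\delta},\ \frac{\mu'}2\Big\}\Big).\tag{12}$$

*Beta lower tail* [11, Lemma 2.2]. If $B\sim\mathrm{Beta}(\ell/2,(k-\ell)/2)$ and $z>0$, then
$$\mathbb P(B\le z\ell/k)\le(ez)^{\ell/2}.\tag{13}$$

**Parameters.** Put $\mu=\binom nkp$. By (6) and $k!\le e\sqrt k\,(k/e)^k$,
$$\binom nk\ge\frac{(n-k)^k}{k!}\ge e^{k\theta-1}C_0\lambda\sqrt k .$$
By Lemma 1(a), we can fix $C_0\ge1$ so that $\mu\ge2\lambda$. The constant $c_0$ is chosen last and is sufficiently small.

Put $\omega=(\lambda\varepsilon^\gamma)^\beta=\lambda^\beta\varepsilon^\kappa$ and $M=n/k$. By (5), $\omega<1$. Since $\beta,\kappa\le1$, we have $\lambda\varepsilon^\gamma\le\omega$ and $\varepsilon\le\omega$. Thus $k\varepsilon\le1$, so Lemma 1 applies, and $k\lambda\le c_0\varepsilon^{-\gamma}$. Using $\theta=\gamma L+O(1)$, we obtain
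$$M\ge c\varepsilon^{-\gamma}\ge k\lambda,\qquad nd\le Ck^3\lambda\varepsilon^{-\gamma}\le\varepsilon^{-4\gamma},\qquad\gamma L\ge1,\qquad\omega^{-1/L}\le e.\tag{14}$$

**Good supports.** For $\emptyset\ne T\subsetneq S$, let
$$X_T=\frac\lambda\mu\binom{n-k}\ell q_T .$$
Call $S$ *good* if $R_S\le\varepsilon^2$ and $\sum_TX_T\le1$. This event depends only on the atoms in $S$. We claim that
$$\mathbb P^*(S\text{ is good})\ge\tfrac12.\tag{15}$$
Let $\mathcal E=\{R_S\ge e^{-8/r}\varepsilon^2\}$, and for $|T|=j$ put
$$\Sigma_j=\binom kj\,\mathbb E^*\big[\min(1,X_T)\mathbf 1_{\mathcal E}\big].$$
By Lemma 1(b) and Markov's inequality,
$$\mathbb P^*(S\text{ is not good})\le2e^{-4}+\sum_{j=1}^{k-1}\Sigma_j.\tag{16}$$
We bound $\Sigma_j$ in two ranges of $t=\ell/k$.

**The range $t\ge1/10$.** We have $\binom{n-k}\ell\le\binom{n-j}{k-j}\le M^{-j}\binom nk$. Lemma 1(d) and (14) give
$$X_T\le(C\lambda\varepsilon^\gamma)^jB_T^{-r/2}.$$
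We use $\min(1,X_T)\le X_T^b$ with the overlap-dependent exponent $b=\beta(1-1/L)t\le1$. Since $\beta\gamma\le1$, we have $br\le(1-1/L)\ell$. The variable $B_T$ stochastically dominates a $\mathrm{Beta}(\ell/2,j)$ variable, so
$$\mathbb E^*B_T^{-br/2}\le\prod_{i=0}^{j-1}\frac{\ell/2+i}{\ell/2-br/2+i}\le L^j.$$
Also $(C\lambda\varepsilon^\gamma)^b\le C\omega^t$ by (14). With $\binom kj\le(ek/j)^j$, this yields
$$\Sigma_j\le\big(CL\,(k/j)\,\omega^{t}\big)^j .$$
If $j\le k/L$, then $\omega^t\le e\omega$, and the base is at most $CkL\omega\le Cc_0$. If $j>k/L$, the base is at most $CL^2\omega^{1/10}\le Cc_0^{1/10}$. Both bounds use (5). Hence $\Sigma_j\le20^{-j}$ for small $c_0$.

**The range $t<1/10$.** By Lemma 1(d), (14) and $\lambda\le\mu$,
$$X_T\le\varepsilon^{-4\gamma\ell}(\varepsilon^2/R_T)^{r/2}.$$
If $R_T\ge\varepsilon^{2-10t}$, this is at most $\varepsilon^{\gamma\ell}\le\omega^\ell$. If instead $R_T<\varepsilon^{2-10t}$ and $\mathcal E$ holds, then Lemma 1(c) gives
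$$B_T\le2\varepsilon^2\big(e^{10Lt}-e^{-8/r}\big)\le2\varepsilon^{2-10t}(10Lt+8/r)\le36L\,\varepsilon^{2-10t}\,t .$$
Here we used $1/r=1/(\gamma k)\le Lt$. By (13), this event has probability at most $(10\sqrt L\,\varepsilon^{1-5t})^\ell$. Therefore
$$\Sigma_j\le(k\omega)^\ell+\big(10e\sqrt L\,\varepsilon^{1-5t}/t\big)^\ell .$$
The first base is at most $c_0$. If $t\le1/L$, the second is at most $Ck\sqrt L\,\varepsilon\le Cc_0$. If $1/L<t<1/10$, it is at most $CL^{3/2}\varepsilon^{1/2}$. Hence $\Sigma_j\le2\cdot20^{-\ell}$ for small $c_0$.

The right side of (16) is thus at most $2e^{-4}+3/19<1/2$, which proves (15).

**Completion of the proof.** Apply (12) to the events "$S$ is good". By (15), $\mu'\ge\mu/2\ge\lambda$.

If $S'\cap S=T$, then given the atoms in $S$, the probability that $R_{S'}\le\varepsilon^2$ is $q_T$. By the definition of a good support,
$$\Delta\le\sum_S\mathbb E\Big[\mathbf 1_{\{S\text{ good}\}}\sum_{\emptyset\ne T\subsetneq S}\binom{n-k}\ell q_T\Big]\le\frac{\mu'\mu}\lambda\le\frac{2\mu'^2}\lambda .$$
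At most a fraction $k^2/n$ of all supports meet a given one, so $\delta\le\mu'k/M\le\mu'/\lambda$ by (14). The minimum in (12) is therefore at least $\lambda/16$. Any good support gives $\operatorname{err}(x,\Phi)\le\varepsilon$. ∎

## Appendix C: Proof of Lemma 3

Put $\rho=d^{-17}$. We may assume $\varepsilon\le\rho$, since otherwise the claimed precision exceeds 1. Let
$$\tau=\frac1{4d^2},\qquad N=\lceil2\sqrt d\,\rceil .$$

For $j=0,\dots,8$ we construct a dictionary $\Phi_j$ and a convex body $\Omega_j$ in $\mathbb R^{d+j}$. Call a point of $\mathbb R^{d+j}$ *covered* if it lies within distance $\varepsilon$ of the span of at most $k+j$ atoms of $\Phi_j$. A covered point remains covered when multiplied by a scalar in $[0,1]$. Let $b_j$ be the uncovered fraction of the volume of $\Omega_j$. Start with $\Phi_0=\Phi$ and the unit ball $\Omega_0$, so that $b_0\le1-1/d\le e^{-1/d}$.

**Shrinking the uncovered fraction.** Suppose that $b_j\le e^{-1/d}$. Fix $z\in\tau\Omega_j$, and let $y$ be uniform in $(1-\tau)\Omega_j$. By convexity, $z+y$ is uniform on a subset of $\Omega_j$ with relative volume $(1-\tau)^{d+j}$. It is therefore uncovered with probability at most
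$$(1-\tau)^{-(d+j)}b_j\le e^{1/(2d)}b_j\le b_j^{1/2}.$$
Take $N$ independent copies of $y$ and average over $z$. We obtain $y_1,\dots,y_N$ such that the points $z+y_1,\dots,z+y_N$ are all uncovered for at most a fraction $b_j^{N/2}$ of $z\in\tau\Omega_j$.

Let $\Phi_{j+1}$ consist of the atoms $(\varphi,0)$ for $\varphi\in\Phi_j$, together with the $N$ atoms $(-y_i,1)$. Since
$$(z,1)=(z+y_i,0)+(-y_i,1),$$
the point $(z,1)$ is covered whenever some $z+y_i$ is. The convex body
$$\Omega_{j+1}=\{t(z,1):\ z\in\tau\Omega_j,\ 0\le t\le1\}$$
therefore has $b_{j+1}\le b_j^{N/2}$. After eight steps, $b_8\le e^{-d^3}$.

**Covering a small ball.** Every $\Omega_j$ lies in the ball of radius 2 about the origin. If $\Omega_j$ contains a ball of radius $\eta\le1$ about $v$, then $\Omega_{j+1}$ contains the ball of radius $\tau\eta/8$ about $\frac12(\tau v,1)$. Indeed, for $\|w\|,|h|\le\tau\eta/8$,
$$\Big\|\frac{\tau v/2+w}{1/2+h}-\tau v\Big\|=\frac{\|w-h\tau v\|}{1/2+h}\le\tau\eta .$$
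For large $d$ we have $(\tau/8)^8\ge2\rho$. Thus $\Omega_8$ contains a ball of radius $2\rho$, whose center we now call $v$.

Since $L\le d^2/2$, we have $2^{d+8}e^{-d^3}<\varepsilon^{d+8}$. The uncovered part of $\Omega_8$ thus has smaller volume than a ball of radius $\varepsilon$. Hence every point within $\rho$ of $v$ is within $\varepsilon$ of a covered point, and so within $2\varepsilon$ of the span of at most $k+8$ atoms of $\Phi_8$.

**Moving every signal into that ball.** Add one more coordinate, padding the existing atoms with a zero. Add the atoms
$$(-F_hv,1),\qquad F_h=\rho^{-1}e^{h\sqrt L},\qquad h=0,1,\dots,\lceil\sqrt L\,\rceil .$$
Let $(z,t)\in\mathbb R^{d+8}\times\mathbb R$ be a unit vector. After changing $t$ by at most $\varepsilon$, we may assume $\varepsilon\le|t|\le1$. Choose $h$ such that $a=tF_h$ satisfies $\rho^{-1}\le|a|\le\rho^{-1}e^{\sqrt L}$. Then
$$(z,t)=t\,(-F_hv,1)+\big(a(v+z/a),\,0\big),\qquad\|z/a\|\le\rho .$$
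The second summand has a $(k+8)$-term approximation with error at most $2|a|\varepsilon$. The total error is at most $\varepsilon+2|a|\varepsilon\le3d^{17}e^{\sqrt L}\varepsilon$. For large $d$, the number of added atoms is $8N+\lceil\sqrt L\,\rceil+1\le17\sqrt d+\sqrt L$. ∎
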